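\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thmUniv}{Theorem}
\renewcommand{\thethmUniv}{\Alph{thmUniv}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SC}[1][n]{\mathbb{SC}_{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\pol}{\mathsf{P}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\inner}[1]{\langle #1\rangle}
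\newcommand{\defn}[1]{\emph{#1}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Free}{Free}
\DeclareMathOperator{\Zero}{Zero}
\DeclareMathOperator{\defect}{def}

\title{Few simplicial faces of the submodular cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A deformed permutahedron splits uniquely into indecomposable Minkowski summands exactly when it lies in a simplicial face of the submodular cone. Loho, Padrol and Poullot conjectured that these faces are asymptotically negligible. We prove their conjecture with a doubly exponential rate: the proportion of simplicial faces of the $n^\text{th}$ submodular cone is at most $e^{-c2^n}$. A bound of the same form holds for the faces with $O(2^n)$ rays, and within each dimension proportional to $2^n$. We also describe a typical deformed permutahedron: it has $(1-o(1))2^n$ facets, and its deformation cone has dimension about $0.282\cdot 2^n$.
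\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The submodular functions on $[n]$ form a polyhedral cone $\SC$. Edmonds~\cite{Edm70} attached a polytope to each of them, and these polytopes are the deformations of the permutahedron~\cite{Pos09}. Adding functions corresponds to taking Minkowski sums. McMullen's theory of deformation cones~\cite{McM73} then provides a dictionary. The faces of $\SC$ correspond to the deformed $n$-permutahedra up to normal equivalence. The face attached to a polytope $\pol$ is its deformation cone, and the rays of that face are the indecomposable summands of $\pol$, up to dilation and translation. In statistics, the same faces are known as submodular rank tests and as structural conditional independence models~\cite[Theorem~14]{MPSSW09}.

Every deformed permutahedron is a sum of indecomposable ones. This decomposition is unique precisely when the deformation cone is simplicial~\cite[Corollary~2.1.9]{PP25}. Many familiar examples have this property. For Loday's associahedron, it underlies the kinematic realizations used for scattering amplitudes~\cite{ABHY18,PPPP23}. It also holds for products of simplices~\cite{CDGRY22}, interval nestohedra~\cite{PPP23} and zonotopes of triangle-free graphs~\cite{PPP25}, and further families are built in~\cite{PP25}.

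Loho, Padrol and Poullot~\cite{LPP25} gave an inductive description of the face lattice of $\SC$. They used it to produce at least $2^{2^{n-2}}$ rays, and to show that the total number $q_n$ of faces is at least $22\,108^{2^{n-4}}\approx 1.87^{2^n}$. They also constructed many non-simplicial faces, and closed their paper with the conjecture that the number of simplicial faces is $o(q_n)$.

No argument valid for all cones can prove this, since all proper faces of a cone over a simplicial polytope are simplicial. Moreover, rays are simplicial, so the class that has to be outnumbered is itself of doubly exponential size. What is needed is information about almost all faces of a cone whose rays cannot be listed even for $n=6$~\cite{CC24}.

\subsection{Results}
Dimensions are taken modulo the lineality space. A face is then simplicial if its number of rays, or equivalently its number of facets, equals its dimension. Our main result proves the conjecture and shows that almost every face fails both conditions by a wide margin.

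\begin{thmUniv}[Corollary~\ref{cor:main}]\label{thm:A}
For every $K\geq 1$ there is $c>0$ such that, for $n$ large enough, all but a proportion $e^{-c2^n}$ of the faces $\F$ of $\SC$ have more than $K2^n$ rays and more than $\dim\F+2^n/100$ facets. In particular, $\SC$ has at most $e^{-c2^n}q_n$ simplicial faces.
\end{thmUniv}

Thus the decompositions of a typical deformed permutahedron into indecomposables form a family whose dimension grows faster than $2^n$.

The proof rests on a description of typical faces, which is governed by the constants
\[
\gamma\coloneqq\frac{2^{1/4}+1}{2^{1/4}-1}\approx 11.57
\qquad\text{and}\qquad
\alpha\coloneqq 1-\frac{2^{-1/4}+2^{-3/4}}{2}\approx 0.282 .
\]

\begin{thmUniv}[Corollary~\ref{cor:typical}]\label{thm:B}
For every $\epsilon>0$ there is $c>0$ such that, for $n$ large enough, the following hold for all but a proportion $e^{-c2^n}$ of the normal equivalence classes of deformed $n$-permutahedra. Here $\pol$ is any member of the class and $f$ is its submodular function.
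\begin{enumerate}[(a)]
\item The polytope $\pol$ has at least $(1-\epsilon)2^n$ facets.
\item The dimension of its deformation cone is within $\epsilon 2^n$ of $\alpha 2^n$.
\item The number of sets $S$ for which the single value $f(S)$ can be both raised and lowered without losing submodularity is within $\epsilon2^n$ of $2^n/\gamma$.
\end{enumerate}
\end{thmUniv}

We call the sets in (c) \emph{free}. A free set is held between two facets of the deformation cone, one bounding $f(S)$ from above and one from below. In a simplicial cone these two facets meet in codimension two. We show that this lets one build exponentially many integer vectors from a single face, in a way that can be undone at a smaller cost. Since the supply of integer vectors is limited, there are at most $(\gamma-c)^{2^n}$ simplicial faces. The gap $c$ is small, so we need the exact growth rate of the total number of faces. We prove in Theorem~\ref{thm:count} that $q_n=(\gamma+o(1))^{2^n}$.

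Several ingredients have precedents. Describing a face by a positive integer combination of its tight inequalities is Studen\'y's method of structural imsets~\cite{Stu05}. Volume bounds for the number of vertices of a polyhedron with a small integer matrix appear in~\cite{ELS05} and, for sparse matrices, in~\cite[Section~1.2.2]{KGM26}. Our tiling step extends the product construction of~\cite{LPP25}. The greedy decomposition in Section~\ref{ssec:greedy} is that of a pulling triangulation~\cite{Stu96}, and its analysis is in the spirit of R\"odl's nibble~\cite{Rod85}. The final double counting is a switching argument in the sense of~\cite{McK84}.

Section~\ref{sec:codes} encodes faces by integer vectors, Section~\ref{sec:many} counts the faces, and Section~\ref{sec:few} proves Theorems~\ref{thm:A} and~\ref{thm:B}. Appendix~\ref{sec:app} shows that simplicial faces remain rare when the dimension is prescribed.

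\section{Codes of faces and negligible families}\label{sec:codes}

This section bounds the number of faces from above, in a weighted form that also detects small families of faces. The first subsection only recalls standard facts. Throughout, $n\geq3$ and $N\coloneqq2^n$.

\subsection{Squares and faces}
We view a function $f\colon 2^{[n]}\to\R$ as a vector of $\R^N$, and write $\bs\delta_S$ for the basis vector indexed by $S\subseteq[n]$. We do not require $f(\varnothing)=0$, which has no effect on the face lattice.

\begin{definition}
A \defn{square} in \defn{direction} $\{i,j\}$ is a family $Q=\{I,\,I\cup i,\,I\cup j,\,I\cup\{i,j\}\}$ with $i\neq j$ outside $I$. Its vector is
\[
\bs a_Q\coloneqq\bs\delta_{I\cup i}+\bs\delta_{I\cup j}-\bs\delta_I-\bs\delta_{I\cup\{i,j\}}.
\]
The \defn{sign} of $S\in Q$ is its coefficient in $\bs a_Q$. The \defn{slack} of $f$ on $Q$ is $\inner{\bs a_Q,f}$, and $Q$ is \defn{tight} for $f$ if this slack is zero.
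\end{definition}

The cone $\SC$ consists of the functions with nonnegative slack on every square. Its lineality space has dimension $n+1$, and is counted as the smallest face. A square is tight on a face $\F$ if it is tight for one, hence every, function in the relative interior of $\F$. The tight squares determine $\F$, and the linear span of $\F$ is the orthogonal complement of their vectors. Thus $\codim\F$ is the rank of these vectors. Each facet of $\F$ is obtained by making one more square tight. We say that squares are independent when their vectors are.

We will often use the function $g_{ij}$ that equals $-1$ on the sets containing $\{i,j\}$ and $0$ elsewhere. It has slack $1$ on the squares in direction $\{i,j\}$ and slack $0$ on all others.

\subsection{Codes}
Fix $0<s<1$ and put
\[
t\coloneqq s^4,\qquad x\coloneqq\frac{t}{1-t},\qquad \Gamma\coloneqq\sum_{k\in\Z}s^{|k|}=\frac{1+s}{1-s},\qquad \kappa\coloneqq\frac{d\log\Gamma}{d\log x}=\frac{s+s^3}{2}.
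\]
The \defn{weight} of a face $\F$ is $x^{\codim\F}$. The total weight is $Z_n(x)$, where $Z_n(X)\coloneqq\sum_\F X^{\codim\F}$. Theorems~\ref{thm:A} and~\ref{thm:B} only need $s=2^{-1/4}$, for which $x=1$, $\Gamma=\gamma$ and $\kappa=1-\alpha$. We write $\Prob$ for the law of a random integer vector with independent coordinates, each equal to $k$ with probability $s^{|k|}/\Gamma$.

For each face $\F$, fix a maximal independent set $\cl B(\F)$ of tight squares.

\begin{definition}
A \defn{labeled face} is a pair $(\F,\lambda)$ with $\lambda\colon\cl B(\F)\to\Z_{>0}$. Its \defn{weight} is $t^{|\lambda|}$, where $|\lambda|\coloneqq\sum_Q\lambda_Q$. Its \defn{code} and its \defn{defect} are
\[
\bs y\coloneqq\sum_{Q\in\cl B(\F)}\lambda_Q\,\bs a_Q
\qquad\text{and}\qquad
\defect(\F,\lambda)\coloneqq4|\lambda|-\|\bs y\|_1=\sum_S\Bigl(\sum_{Q\ni S}\lambda_Q-|y_S|\Bigr).
\]
\end{definition}

Every term of the last sum is nonnegative, and it is at least $2$ if $S$ occurs with both signs in $\cl B(\F)$. The weights of all the labelings of $\F$ add up to the weight of $\F$.

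\begin{lemma}\label{lem:code}
A labeled face is determined by its code. Consequently $Z_n(x)\leq\Gamma^N$.
\end{lemma}

\begin{proof}
Since $\lambda$ is positive, $\F=\{f\in\SC~;~\inner{\bs y,f}=0\}$. Then $\bs y$ determines $\lambda$ because $\cl B(\F)$ is independent. Moreover,
\begin{equation}\label{eq:weight}
t^{|\lambda|}=s^{\defect(\F,\lambda)}\,s^{\|\bs y\|_1}=s^{\defect(\F,\lambda)}\,\Gamma^N\,\Prob(\bs y).
\end{equation}
Summing over all labeled faces gives the bound.
\end{proof}

\begin{definition}
A family of faces, or of labeled faces, given for each $n$, is \defn{negligible} if there is $c>0$ such that its total weight is at most $e^{-cN}\Gamma^N$ for all large $n$.
\end{definition}

The name will be justified by Theorem~\ref{thm:count}. The next lemma is immediate from~\eqref{eq:weight} and Lemma~\ref{lem:code}, whichever sets $\cl B(\F)$ have been fixed.

\begin{lemma}\label{lem:negligible}
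For every $\epsilon>0$, the labeled faces of defect at least $\epsilon N$ are negligible. So are the labeled faces whose code lies in a given set of probability at most $e^{-\epsilon N}$.
\end{lemma}

\subsection{Free sets and pinched sets}

\begin{definition}
A set $S\subseteq[n]$ is \defn{free} in $\F$ if it lies in no tight square of $\F$. It is \defn{pinched} in $\F$ if it has sign $+1$ in one tight square and sign $-1$ in another. We write $\Free(\F)$ for the family of free sets, and $\Zero(\bs y)\coloneqq\{S~;~y_S=0\}$.
\end{definition}

Note that $S$ is free if and only if $\bs\delta_S$ lies in the span of $\F$. For $f$ in the relative interior of $\F$, this is the condition of Theorem~\ref{thm:B}(c).

\begin{lemma}\label{lem:free}
Let $\F$ be a face of $\SC$.
\begin{enumerate}[(i)]
\item If $\G$ is a face of $\F$ of codimension $k$ in $\F$, then $|\Free(\F)\smallsetminus\Free(\G)|\leq4k$.
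\item If $\bs y$ is the code of $(\F,\lambda)$, then $\Free(\F)\subseteq\Zero(\bs y)$ and $|\Zero(\bs y)\smallsetminus\Free(\F)|\leq\frac12\defect(\F,\lambda)$.
\item Choose one defining square for each facet of $\F$. Then every free set $S\neq\varnothing,[n]$ has sign $+1$ in one of these squares and sign $-1$ in another.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The span of $\G$ is cut out of the span of $\F$ by $k$ squares. A free set of $\F$ that lies in none of them stays free.

(ii) A set that is not free lies in some square of $\cl B(\F)$. If moreover $y_S=0$, it occurs there with both signs.

(iii) The chosen squares define $\F$ inside its span, which contains $\bs\delta_S$. If one of the two signs were missing, then $\bs\delta_S$ or $-\bs\delta_S$ would belong to $\F$. But $S$ has sign $+1$ in some square because $S\neq\varnothing,[n]$, and sign $-1$ in some square because $n\geq3$. So neither function is submodular.
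\end{proof}

\begin{proposition}\label{prop:typical}
For every $\epsilon>0$, the following families are negligible:
\begin{enumerate}[(i)]
\item the faces with $|\codim\F-\kappa N|\geq\epsilon N$;
\item the faces with $\bigl||\Free(\F)|-N/\Gamma\bigr|\geq\epsilon N$;
\item the faces with at least $\epsilon N$ pinched sets.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lem:code} to a parameter $s'>s$, with associated $x'$ and $\Gamma'$. The faces of codimension at least $(\kappa+\epsilon)N$ have weight at most $(\Gamma'(x/x')^{\kappa+\epsilon})^N$. By the definition of $\kappa$, we have $\Gamma'(x/x')^{\kappa+\epsilon}<\Gamma$ for $s'$ close to $s$. For the other tail, take $s'<s$.

(ii) By Lemma~\ref{lem:free}(ii), each labeling of such a face has defect at least $\epsilon N$, or a code with $\bigl||\Zero(\bs y)|-N/\Gamma\bigr|\geq\epsilon N/2$. The latter event has exponentially small probability by Hoeffding's inequality. We conclude with Lemma~\ref{lem:negligible}.

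(iii) For $0<\delta<\epsilon/16$, let $\cl Y$ be the event that $\sum_{S\in W}|y_S|\geq\epsilon N/16$ for some family $W$ of at most $8\delta N$ sets. With $\theta\coloneqq\E\,s^{-|y_S|/2}<\infty$, Markov's inequality gives $\Prob(\cl Y)\leq s^{\epsilon N/32}\sum_{i\leq8\delta N}\binom Ni\theta^i$. We fix $\delta$ so that this is exponentially small.

Let $\F$ have at least $\epsilon N$ pinched sets. For each of them, fix tight squares $Q_S^+$ and $Q_S^-$ in which it has opposite signs. Select pinched sets one by one, for as long as possible, so that the squares $Q_S^\pm$ of the selected sets are distinct and independent. If at least $\delta N$ sets get selected, we choose $\cl B(\F)$ to contain their squares. Then every labeling has defect at least $2\delta N$.

Otherwise, the selected squares cover a family $W$ of at most $8\delta N$ sets. For each pinched $S\notin W$, a nonzero combination of the vectors of $Q_S^+$ and $Q_S^-$ is supported on $W$, so one of these two squares meets $W$. Hence the tight squares meeting $W$ cover at least $\epsilon N/2$ sets, and $\epsilon N/8$ or more of them are independent. We choose $\cl B(\F)$ to contain those. Then every labeling satisfies $\sum_{S\in W}|y_S|+\defect(\F,\lambda)\geq\epsilon N/8$, so it has defect at least $\epsilon N/16$ or its code lies in $\cl Y$. Lemma~\ref{lem:negligible} applies in all cases.
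\end{proof}

\section{Many faces of the submodular cone}\label{sec:many}

We now show that negligible families deserve their name.

\begin{theorem}\label{thm:count}
For every $0<s<1$, we have $Z_n(x)=(\Gamma+o(1))^{N}$. In particular, $q_n=(\gamma+o(1))^{2^n}$.
\end{theorem}

The upper bound is Lemma~\ref{lem:code}. For the lower bound, we construct a fixed system of squares on which a random integer vector is close to the code of a face. We then fill almost all of $2^{[n]}$ with disjoint copies of that system. We start with this second step.

\subsection{Tiling with a pattern}

\begin{definition}
A \defn{pattern} on $[b]$ is a pair $(V,\cl A)$, where $\cl A$ is the set of tight squares of some submodular function $f_{\cl A}$ on $2^{[b]}$, and $V\subseteq2^{[b]}$ is a nonempty family containing every square of $\cl A$. Its \defn{cone} is $\{g\in\R^V~;~\inner{\bs a_Q,g}\geq0\text{ for all }Q\in\cl A\}$. We write $Z_{\cl A}(X)$ for the sum of $X^{\codim\G}$ over the faces $\G$ of this cone.
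\end{definition}

The symbol $\succeq$ compares polynomials coefficient by coefficient.

\begin{proposition}\label{prop:tiling}
For every pattern on $[b]$ and every $n\geq b$, we have $Z_n(X)\succeq Z_{\cl A}(X)^{T_n}$, where
\[
T_n\coloneqq\Bigl(1-\bigl(1-2^{-b}|V|\bigr)^{\lfloor n/b\rfloor}\Bigr)\frac{2^n}{|V|}.
\]
\end{proposition}

\begin{proof}
Choose $J=\lfloor n/b\rfloor$ disjoint blocks of size $b$ in $[n]$, and identify each of them with $[b]$. Write $S_j$ for the trace of $S$ on the $j^\text{th}$ block. The \emph{depth} of $S$ is the smallest $j$ with $S_j\in V$, if there is one. A \emph{tile} of depth $j$ is obtained from a set of depth $j$ by letting $S_j$ run over $V$ and keeping the rest fixed. There are $T_n$ tiles. They are pairwise disjoint, and each carries a copy of $\cl A$.

Let $f_0(S)\coloneqq\sum_jf_{\cl A}(S_j)+\sum g_{ii'}(S)$, where the second sum runs over the pairs not contained in a block. This function is submodular. Its tight squares are those whose direction lies in some block $j$ and whose trace on that block belongs to $\cl A$.

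For each tile $\tau$, choose a face of the cone of the pattern, and a function $g_\tau$ in its relative interior. Let $h$ be the sum of all the $g_{ii'}$ on $2^{[b]}$, which has slack $1$ on every square. Let $C>0$ bound all the values $|g_\tau-h|$ on $V$, and put $w_j\coloneqq(4C+1)^j$. Define $f_1(S)\coloneqq w_j\,(g_\tau-h)(S_j)$ if $S$ lies in a tile $\tau$ of depth $j$, and $f_1(S)\coloneqq0$ if $S$ lies in no tile. Finally, set
\[
f_2(S)\coloneqq f_1(S)+\sum_{j=1}^Jw_j\,h(S_j).
\]

Consider a tight square of $f_0$ with direction in block $j$. Its four sets have a common depth $j'\leq j$. If $j'=j$, the square lies in one tile $\tau$, and the slack of $f_2$ is $w_j$ times that of $g_\tau$. If $j'<j$, the slack of $f_2$ is at least $w_j-4Cw_{j'}>0$.

So for $W$ large, $Wf_0+f_2$ is submodular, and its tight squares are exactly those of the functions $g_\tau$ in their tiles. Different choices of faces give different faces of $\SC$. Codimensions add up because the tiles are disjoint.
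\end{proof}

For $V=2^{[b]}$ and $f_{\cl A}=0$, this gives $Z_n\succeq Z_b^{2^{n-b}}$, which is the product inequality of~\cite{LPP25}. The gain here is that $V$ may be an arbitrarily sparse part of $2^{[b]}$.

\subsection{A pattern of lines}
Fix positive integers $m\geq2$, $w$ and $R$. Let $\Omega$ be the disjoint union of sets $A_1,B_1,\dots,A_m,B_m$, each of size $w$. For $1\leq r<m$, a \defn{quadruple of rank $r$} is an element
\[
\xi=\bigl(\xi(1),\xi(2),\xi(3),\xi(4)\bigr)\in A_{r+1}\times B_{r+1}\times A_r\times B_r.
\]
Let $\xi_1,\dots,\xi_L$ be a list containing every quadruple of every rank exactly $R$ times. Put $\chi(1)=\chi(2)\coloneqq1$ and $\chi(3)=\chi(4)\coloneqq-1$.

\begin{definition}
Let $V\coloneqq[4]^L\times\Omega$. For $z\in[4]^L$ and $\ell\in[L]$, let $z^{(k)}$ be $z$ with its $\ell^\text{th}$ entry replaced by $k$. The \defn{$\ell$-line} of $z$ is $\{(z^{(k)},\xi_\ell(k))~;~k\in[4]\}$, and its $k^\text{th}$ element has sign $\chi(k)$. We write $\cl A$ for the set of all lines.
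\end{definition}

For a fixed $\ell$, distinct $\ell$-lines are disjoint.

\begin{proposition}\label{prop:pattern}
The set $V$ embeds in some $2^{[b]}$ so that the lines become squares with the given signs, and $(V,\cl A)$ becomes a pattern. The $\ell$-lines have direction $\{2\ell-1,2\ell\}$.
\end{proposition}

\begin{proof}
Identify $1,2,3,4$ with the subsets $\{2\ell-1\}$, $\{2\ell\}$, $\varnothing$, $\{2\ell-1,2\ell\}$, in this order. This identifies $[4]^L$ with $2^{[2L]}$. Let $\pi(z)\coloneqq\sum_\ell\bs e_{\xi_\ell(z_\ell)}\in\Z^\Omega$. Choose $b\geq 2L$ and an injection $\iota$ from the subsets of $[b]\smallsetminus[2L]$ to $\Z^\Omega$ whose image contains all the vectors $\bs e_\varphi-\pi(z)$. A subset of $[b]$ is a pair $(z,U)$, and we call $p(z,U)\coloneqq\pi(z)+\iota(U)$ its \emph{position}. We identify $(z,\varphi)\in V$ with the unique set $(z,U)$ of position $\bs e_\varphi$.

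The four sets of a square in direction $\{2\ell-1,2\ell\}$ have positions $\bs v+\bs e_{\xi_\ell(k)}$ and signs $\chi(k)$, for some $\bs v\in\Z^\Omega$. The $\ell$-lines are exactly the squares with $\bs v=\bs 0$.

Let $\rho$ be the linear form with $\rho(\bs e_\varphi)=r$ for $\varphi\in A_r$ and $\rho(\bs e_\varphi)=-r$ for $\varphi\in B_r$. Let $\psi(\bs e_\varphi)\coloneqq3^r$ for $\varphi\in A_r\cup B_r$, and let $\psi$ vanish on the rest of $\Z^\Omega$. Put
\[
\Psi\coloneqq3^m\rho^4-\psi\qquad\text{and}\qquad D_\ell(\bs v)\coloneqq\sum_{k=1}^4\chi(k)\,\Psi(\bs v+\bs e_{\xi_\ell(k)}).
\]
We claim that $D_\ell(\bs v)>D_\ell(\bs 0)$ for all $\bs v\neq\bs 0$.

Let $r$ be the rank of $\xi_\ell$. The term $3^m\rho^4$ contributes $12(2r+1)3^m\rho(\bs v)^2$ to $D_\ell(\bs v)$, plus a constant. The term $-\psi$ contributes $-4\cdot3^r$ at $\bs v=\bs 0$. Now let $\bs v\neq\bs 0$. If $\bs v+\bs e_\varphi$ is a basis vector, then $\varphi$ is the only negative coordinate of $\bs v$. So at most one of $\bs v+\bs e_{\xi_\ell(1)}$ and $\bs v+\bs e_{\xi_\ell(2)}$ is a basis vector, and $-\psi$ contributes at least $-3^m$. This proves the claim when $\rho(\bs v)\neq0$. When $\rho(\bs v)=0$, such a basis vector has $|\rho|=r+1$, so $-\psi$ contributes at least $-3^{r+1}>-4\cdot3^r$. The claim follows.

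The function $\Psi\circ p-\sum_\ell D_\ell(\bs 0)\,g_{2\ell-1,2\ell}$ therefore has slack zero on the lines, and positive slack on the other squares in the directions $\{2\ell-1,2\ell\}$. Adding a large multiple of $g_{ij}$ for every other direction $\{i,j\}$ yields $f_{\cl A}$.
\end{proof}

\subsection{Greedy decompositions}\label{ssec:greedy}
Given $\bs y\in\Z^V$, we set $\bs y^0\coloneqq\bs y$ and perform $L$ steps. At step $\ell$, every $\ell$-line $Q$ receives the coefficient
\[
\lambda_Q\coloneqq\max\Bigl(0,\ \min_{v\in Q}\,(\bs a_Q)_v\,y^{\ell-1}_v\Bigr),
\]
and we put $\bs y^\ell\coloneqq\bs y^{\ell-1}-\sum_Q\lambda_Q\bs a_Q$, summing over the $\ell$-lines. Each coordinate moves towards zero and never crosses it. Hence
\begin{equation}\label{eq:greedy}
\bs y=\bs y^L+\sum_{Q\in\cl A}\lambda_Q\bs a_Q\qquad\text{and}\qquad\|\bs y\|_1=\|\bs y^L\|_1+4|\lambda|.
\end{equation}
A line is \defn{used} if $\lambda_Q>0$.

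\begin{lemma}\label{lem:used}
The used lines are independent, and they are the tight lines of a function in the cone of $(V,\cl A)$.
\end{lemma}

\begin{proof}
For a used $\ell$-line $Q$, let $Q^0$ be the nonempty set of its elements whose coordinate becomes zero at step $\ell$. These elements lie in no other used line of step $\ell$ or later. So the used lines form a triangular system, and are independent.

Put $\omega_\ell\coloneqq10^{-\ell}$. Set $u_v\coloneqq0$ if $v$ lies in no $Q^0$. Then, for $\ell=L,\dots,1$ and each used $\ell$-line $Q$, give the elements of $Q^0$ the common value for which $\sum_{v\in Q}u_v=\omega_\ell$. By induction, the elements of $Q\smallsetminus Q^0$ have values in $[0,\omega_{\ell+1}]$. So the common value is at most $\omega_\ell$ and at least $(\omega_\ell-3\omega_{\ell+1})/4>\omega_{\ell+1}$.

Let $\sigma_v\in\{-1,0,1\}$ be the sign of $y_v$, and define
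\[
g(v)\coloneqq\sum_{\ell=1}^L(4-\omega_\ell)\,g_{2\ell-1,2\ell}(v)-\sigma_v(1-u_v).
\]
Consider an $\ell$-line $Q$. If $\sigma_v\neq(\bs a_Q)_v$ for some $v\in Q$, then $Q$ is not used, and the slack of $g$ is at least $1-\omega_\ell>0$. Otherwise the slack is $\sum_{v\in Q}u_v-\omega_\ell$, which is zero if $Q$ is used. If $Q$ is not used, then one of its elements $v$ became zero at an earlier step. In that case $u_v>\omega_\ell$, and the slack is positive.
\end{proof}

\begin{lemma}\label{lem:remainder}
For every $\epsilon>0$, the parameters $m,w,R$ can be chosen so that $|V|\geq1/\epsilon$ and $\E\|\bs y^L\|_1\leq\epsilon|V|$, where $\bs y\in\Z^V$ has law $\Prob$.
\end{lemma}

\begin{proof}
Write $a^+\coloneqq\max(a,0)$, $\mu\coloneqq\E\,y_v^+$ and $\nu\coloneqq\E\,y_v^2$. Fixing the entries $z_\ell,\dots,z_L$ cuts $V$ into slices, and the first $\ell-1$ steps act on these slices separately and in the same way. This has two consequences. First, the law of $y^{\ell-1}_{(z,\varphi)}$ depends only on $\varphi$ and $z_1,\dots,z_{\ell-1}$. Second, the four coordinates of $\bs y^{\ell-1}$ on an $\ell$-line are independent.

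Let $\Delta_\ell(z)\coloneqq\E\,\lambda_Q$, where $Q$ is the $\ell$-line of $z$. It depends only on $z_1,\dots,z_{\ell-1}$. Since coordinates only move towards zero, we have
\begin{equation}\label{eq:delta}
\mu\ \geq\ \Delta_\ell(z)\ \geq\ \prod_{k=1}^4\Prob\bigl(\chi(k)\,y^{\ell-1}_{(z,\xi_\ell(k))}>0\bigr)\ \geq\ \prod_{k=1}^4\Prob\bigl(\chi(k)\,y^{L}_{(z,\xi_\ell(k))}>0\bigr).
\end{equation}

Fix a rank $r$. Let $I$ be the set of steps of rank $r$, and let $(\Omega_1,\dots,\Omega_4)\coloneqq(A_{r+1},B_{r+1},A_r,B_r)$. Define
\[
M_k(z)\coloneqq\sum_{\varphi\in\Omega_k}\E\bigl(\chi(k)\,y^L_{(z,\varphi)}\bigr)^+
\qquad\text{and}\qquad
P_k(z)\coloneqq\sum_{\varphi\in\Omega_k}\Prob\bigl(\chi(k)\,y^L_{(z,\varphi)}>0\bigr).
\]
An element $(z,\varphi)$ with $\varphi\in\Omega_k$ has sign $\chi(k)$ in an $\ell$-line exactly when $\ell\in I$, $z_\ell=k$ and $\varphi=\xi_\ell(k)$. Therefore
\[
M_k(z)=\mu w-\sum_{\ell\in I}\mathbf 1[z_\ell=k]\,\Delta_\ell(z).
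\]

Now take $z$ uniformly at random, and write $\E_z$ for the average. As $M_k\geq0$, we get $\sum_{\ell\in I}\E_z\Delta_\ell\leq4\mu w$. For $k\neq k'$, the difference $M_k-M_{k'}$ is a sum of martingale differences, so
\[
\E_z(M_k-M_{k'})^2=\frac12\sum_{\ell\in I}\E_z\Delta_\ell^2\leq2\mu^2w.
\]
Summing~\eqref{eq:delta} over $\ell\in I$ gives $R\,\E_z(P_1P_2P_3P_4)\leq4\mu w$. Moreover, $M_k^2\leq\nu wP_k$ by the Cauchy--Schwarz inequality. Hence $\E_z(\min_kM_k)^8\leq4\mu w(\nu w)^4/R$, which is at most $1$ if $R$ is large in terms of $w$. We obtain $\E_zM_k\leq1+3\mu\sqrt{2w}$ for each $k$.

As $r$ and $k$ vary, the $M_k$ account for all of $\|\bs y^L\|_1$, except for the positive parts on $A_1\cup B_1$ and the negative parts on $A_m\cup B_m$. These contribute $4\mu w$ for each $z$. Since $|V|=4^L\cdot2mw$, we conclude that
\[
\frac{\E\|\bs y^L\|_1}{|V|}\leq\frac{2\mu}{m}+\frac{2\bigl(1+3\mu\sqrt{2w}\bigr)}{w}.
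\]
It remains to take $m$ and $w$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $0<\epsilon<1$, and take the pattern provided by Lemma~\ref{lem:remainder}. With probability at least $\frac12$, we have $\|\bs y^L\|_1\leq2\epsilon|V|$. Since $\sum_{\bs u\in\Z^V}\epsilon^{\|\bs u\|_1}=(\frac{1+\epsilon}{1-\epsilon})^{|V|}$, the number of such remainders is at most $C_\epsilon^{|V|}$, where $C_\epsilon\coloneqq\epsilon^{-2\epsilon}\frac{1+\epsilon}{1-\epsilon}$.

By~\eqref{eq:greedy}, the vector $\bs y$ is determined by $\lambda$ and $\bs y^L$, and $\Prob(\bs y)\leq\Gamma^{-|V|}t^{|\lambda|}$. By Lemma~\ref{lem:used}, the support of $\lambda$ is the tight set of a face of the cone of the pattern, and its size is the codimension of that face. Summing over $\lambda$ and $\bs y^L$ gives
\[
\tfrac12\leq\Gamma^{-|V|}\,C_\epsilon^{|V|}\,Z_{\cl A}(x).
\]
Proposition~\ref{prop:tiling} now yields $\liminf Z_n(x)^{1/N}\geq Z_{\cl A}(x)^{1/|V|}\geq2^{-\epsilon}\,\Gamma/C_\epsilon$. The right-hand side tends to $\Gamma$ as $\epsilon\to0$.
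\end{proof}

\section{Few simplicial faces}\label{sec:few}

We now come to the main argument. A typical face has many free sets, and each of them lies between two facets by Lemma~\ref{lem:free}(iii). We prove that these pairs of facets cannot all meet in small codimension, except for a negligible family of faces.

\begin{example}
In the four-dimensional cone $\SC[3]$ itself, the set $\{1\}$ is free. Its value is bounded below by $f(1)+f(2)\geq f(\varnothing)+f(12)$, and above by $f(12)+f(13)\geq f(1)+f(123)$. If both inequalities are tight, then the element $2$ splits off from $\{1,3\}$, and only a ray remains. So these two facets meet in codimension three, which cannot happen in a simplicial cone.
\end{example}

\subsection{Pinchable faces}

\begin{definition}\label{def:pinchable}
A face $\F$ is \defn{$(\beta,\eta,D)$-pinchable} if there are a family $\cl M\subseteq\Free(\F)$ of size at least $\beta N$, and squares $Q_S^+,Q_S^-$ in which $S$ has sign $+1$ and $-1$ for each $S\in\cl M$, with the following property. For every $M\subseteq\cl M$, the face
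\[
\F_M\coloneqq\{f\in\F~;~Q_S^+\text{ and }Q_S^-\text{ are tight for }f,\text{ for all }S\in M\}
\]
has codimension at most $\eta N+D|M|$ in $\F$.
\end{definition}

\begin{theorem}\label{thm:pinchable}
Let $\beta>0$ and $\eta\coloneqq\beta t^2/260$. For every $D\geq1$, the $(\beta,\eta,D)$-pinchable faces are negligible.
\end{theorem}

The idea is to add the vectors of $Q_S^\pm$, for $S\in M$, to a code of $\F$. The difficulty is that $\F_M$ may have many more tight squares than those we added, so we could not tell which ones to subtract. We avoid this by enlarging $\F_M$ until any choice of squares will do.

\begin{proof}
Put $j\coloneqq\lfloor\eta N/(D+8)\rfloor$. By Lemma~\ref{lem:negligible}, it suffices to bound the total weight $\omega$ of the labeled faces $(\F,\lambda)$ such that $\F$ is pinchable and $\defect(\F,\lambda)\leq2\eta N$. Consider one of them, with code $\bs y$. Fix once and for all a total order on the squares.

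\smallskip
\noindent\emph{Step 1: separating the free sets.}
Join each $S\in\cl M$ to the other members of $\cl M$ that lie in $Q_S^+\cup Q_S^-$. This graph has at most $6|\cl M|$ edges. By Tur\'an's theorem, it has a stable set $\cl M'$ of size at least $\beta N/13$. We fix such an $\cl M'$ for each $\F$, and let $M$ be any subset of $\cl M'$ of size $j$.

\smallskip
\noindent\emph{Step 2: the new vector.}
Say that a face \emph{pinches $M$} if, for each $S\in M$ and each sign, it has a tight square that meets $M$ only in $S$ and gives $S$ that sign. By Step~1, the face $\F_M$ pinches $M$. Choose a face $\Hh$ that is maximal among the faces between $\F_M$ and $\F$ that pinch $M$. For $S\in M$, let $\hat Q_S^+$ and $\hat Q_S^-$ be the first tight squares of $\Hh$ with the required properties. They depend only on $\Hh$, $M$ and $S$. Define
\begin{equation}\label{eq:switch}
\bs y'\coloneqq\bs y+\sum_{S\in M}\bigl(\bs a_{\hat Q_S^+}+\bs a_{\hat Q_S^-}\bigr).
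\end{equation}
The face $\{f\in\SC~;~\inner{\bs y',f}=0\}$ consists of the functions of $\F$ for which all the $\hat Q_S^\pm$ are tight. It lies between $\Hh$ and $\F$, and it pinches $M$. By maximality it equals $\Hh$. So $\bs y'$ determines $\Hh$.

\smallskip
\noindent\emph{Step 3: decoding.}
Given $\bs y'$ and $M$, we recover in turn $\Hh$, the squares $\hat Q_S^\pm$, the code $\bs y$, and finally $(\F,\lambda)$ by Lemma~\ref{lem:code}. It remains to count the candidates for $M$.

Let $S\in M$. Then $y_S=0$ because $S$ is free in $\F$. In~\eqref{eq:switch}, the two squares of $S$ cancel at $S$, and the other squares avoid $S$. Hence $M$ is contained in
\[
Y\coloneqq\Zero(\bs y')\smallsetminus\Free(\Hh),
\]
a family which depends only on $\bs y'$. Each member of $Y$ is of one of three kinds:
\begin{itemize}
\item it is a set on which $\bs y'$ and $\bs y$ differ, and there are at most $8j\leq\eta N$ of those;
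\item it lies in $\Zero(\bs y)\smallsetminus\Free(\F)$, which has size at most $\eta N$ by Lemma~\ref{lem:free}(ii);
\item it lies in $\Free(\F)\smallsetminus\Free(\Hh)$, which has size at most $4(\eta N+Dj)\leq8\eta N$ by Lemma~\ref{lem:free}(i).
\end{itemize}
So $|Y|\leq10\eta N$, and each vector $\bs y'$ arises from at most $\binom{\lfloor10\eta N\rfloor}{j}$ triples $(\F,\lambda,M)$.

\smallskip
\noindent\emph{Step 4: counting.}
We have $\|\bs y'\|_1\leq4|\lambda|+8j$, that is $t^{|\lambda|}\,t^{2j}\leq s^{\|\bs y'\|_1}$. Summing over all triples gives
\[
\omega\,t^{2j}\binom{\lceil\beta N/13\rceil}{j}\ \leq\ \binom{\lfloor10\eta N\rfloor}{j}\,\Gamma^N.
\]
Since $\binom aj\big/\binom{a'}j\leq(a/a')^j$ for $a\leq a'$, we obtain
\[
\omega\leq\Bigl(\frac{130\,\eta}{\beta\,t^2}\Bigr)^{j}\,\Gamma^N=2^{-j}\,\Gamma^N.
\]
As $j$ grows linearly with $N$, this concludes the proof.
\end{proof}

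\subsection{Faces with few rays or few facets}
A simplicial face with many free sets is pinchable with $D=2$, so the conjecture already follows. The slack in Definition~\ref{def:pinchable} gives more. We use Steinitz's theorem that a set which positively spans $\R^r$ has a subset of size at most $2r$ that does too~\cite{Dav54}.

\begin{theorem}\label{thm:few}
The following families are negligible:
\begin{enumerate}[(i)]
\item the faces with at most $KN$ rays, for any fixed $K\geq1$;
\item the faces $\F$ with at most $\dim\F+\zeta N$ facets, for any fixed $0\leq\zeta<\frac1{8\Gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\beta\coloneqq\frac1{4\Gamma}$, let $\eta$ be as in Theorem~\ref{thm:pinchable}, and put $D\coloneqq\lceil K/\eta\rceil$. By Proposition~\ref{prop:typical}(ii), we may assume that $|\Free(\F)|\geq2\beta N+2$.

Starting from $\F$, we repeat the following step for as long as possible: if some facet of the current face misses more than $D$ of its rays, we pass to that facet. This stops after at most $KN/D\leq\eta N$ steps, at a face $\G$ in which every facet misses at most $D$ rays. By Lemma~\ref{lem:free}(i), $\G$ has at least $2\beta N+2-4\eta N\geq\beta N+2$ free sets.

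Let $\cl M\coloneqq\Free(\G)\smallsetminus\{\varnothing,[n]\}$, and choose the squares $Q_S^\pm$ by applying Lemma~\ref{lem:free}(iii) to $\G$. For $M\subseteq\cl M$, the corresponding facets of $\G$ intersect in a face that misses at most $2D|M|$ rays of $\G$. That face has codimension at most $2D|M|$ in $\G$, and it is contained in $\F_M$. So $\F$ is $(\beta,\eta,2D)$-pinchable.

(ii) Let $\beta\coloneqq\frac12(\frac1\Gamma-8\zeta)$. By Proposition~\ref{prop:typical}(ii), we may assume that $|\Free(\F)|\geq(8\zeta+\beta)N+2$. Suppose that $\F$ has dimension $d$ and $d+r$ facets, with $r\leq\zeta N$, and choose one defining square for each facet. The slacks on these squares identify $\F$, modulo lineality, with
\[
\Bigl\{\bs u\in\R_{\geq0}^{d+r}~;~\sum_iu_i\bs v_i=\bs 0\Bigr\}
\]
for some vectors $\bs v_1,\dots,\bs v_{d+r}$ spanning $\R^r$. A relative interior point of $\F$ gives a strictly positive dependence, so the $\bs v_i$ positively span $\R^r$. Choose a set $I$ of at most $2r$ indices whose vectors still do.

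If $J$ is disjoint from $I$, then the $\bs v_i$ with $i\notin J$ positively span $\R^r$, so they admit a strictly positive dependence. The facets indexed by $J$ therefore meet in dimension $d-|J|$. Let $\cl M$ consist of the free sets other than $\varnothing$ and $[n]$ that lie in none of the squares indexed by $I$. Then $|\cl M|\geq\beta N$, and the squares $Q_S^\pm$ given by Lemma~\ref{lem:free}(iii) are not indexed by $I$. So $\F$ is $(\beta,0,2)$-pinchable.

In both cases we conclude with Theorem~\ref{thm:pinchable}.
\end{proof}

\begin{corollary}\label{cor:main}
Theorem~\ref{thm:A} holds.
\end{corollary}

\begin{proof}
Take $s=2^{-1/4}$, so that every face has weight $1$. A negligible family has at most $e^{-cN}\gamma^N$ members, which is at most $e^{-cN/2}q_n$ for large $n$ by Theorem~\ref{thm:count}. Now apply Theorem~\ref{thm:few}, noting that $\frac1{100}<\frac1{8\gamma}$. A simplicial face has fewer than $N$ rays, so it is among the exceptions.
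\end{proof}

\subsection{The typical deformed permutahedron}

\begin{corollary}\label{cor:typical}
Theorem~\ref{thm:B} holds.
\end{corollary}

\begin{proof}
Take again $s=2^{-1/4}$. Parts (b) and (c) follow from Theorem~\ref{thm:count} and Proposition~\ref{prop:typical}(i) and~(ii). For (a), we bound the number of missing facets in terms of the number $p$ of pinched sets.

Normalize $f(\varnothing)=0$, and let $\varnothing\neq S\subsetneq[n]$. We recall two facts from~\cite[Section~3]{Fuj05}. The face $\pol^S$ of $\pol$ that maximizes the sum of the coordinates in $S$ is the product of the polytopes of the restriction of $f$ to $S$ and of the contraction of $f$ by $S$. This face has dimension $n-2$, unless one of these two functions is a direct sum over a nontrivial partition of its ground set.

Suppose that the restriction is a direct sum over $S=A\sqcup B$. Then every square inside $2^S$ whose direction meets both $A$ and $B$ is tight. Let $i\in A$, and let $j,k\in B$ be distinct. The set $S\smallsetminus k$ has sign $+1$ in a tight square of direction $\{i,k\}$, and sign $-1$ in one of direction $\{i,j\}$. As $A$ and $B$ play the same role, for $|S|\geq3$ at least $|S|-1$ of the sets $S\smallsetminus k$ are pinched. By complementation, if the contraction is a direct sum and $n-|S|\geq3$, then at least $n-|S|-1$ of the sets $S\cup k$ are pinched.

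Every set has $n$ neighbors in the Boolean lattice. So for $n\geq12$, at most $np/(\frac n3-1)\leq4p$ sets with $\frac n3\leq|S|\leq\frac{2n}3$ have $\dim\pol^S\neq n-2$. Only $o(N)$ sets have a size outside this range. If $\dim\pol\leq n-2$, then at most two sets $S$ have $\dim\pol^S=n-2$. Thus, when $p\leq\epsilon N/8$ with $\epsilon<1$ and $n$ is large, $\pol$ has dimension $n-1$ and at least $(1-\epsilon)N$ facets. We conclude with Proposition~\ref{prop:typical}(iii).
\end{proof}

Our method only detects properties whose failure costs a factor $e^{c2^n}$. In particular, it does not decide the conjecture of~\cite{LPP25} on pairwise fertile rays, and it does not give the proportion of simplicial faces among those of a given dimension $o(2^n)$. The constant $c$ that it produces is also very small. This leaves two natural questions.

\begin{question}
What is the growth rate of the number of simplicial faces of $\SC$?
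\end{question}

\begin{question}
Does almost every face of $\SC$ have at least $e^{c2^n}$ rays, for some $c>0$?
\end{question}

\appendix

\section{Beyond the total count: faces of a prescribed dimension}\label{sec:app}

Almost all faces have dimension close to $\alpha2^n$, so Theorem~\ref{thm:A} alone gives no information on the other dimensions. Varying the parameter $s$ covers all those proportional to $2^n$. Let $z_{n,k}$ be the number of faces of $\SC$ of codimension $k$.

\begin{theorem}\label{thm:dimension}
Let $k_n$ be integers with $k_n/2^n\to\kappa\in(0,1)$, and let $s\in(0,1)$ be the solution of $s+s^3=2\kappa$. Then
\[
z_{n,k_n}=\Bigl(\frac{1+s}{1-s}\,\bigl(s^{-4}-1\bigr)^{\kappa}+o(1)\Bigr)^{2^n}.
\]
Moreover, for every $K\geq1$ there is $c>0$ such that, for large $n$, all but a proportion $e^{-c2^n}$ of these faces have more than $K2^n$ rays. In particular, almost none of them is simplicial.
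\end{theorem}

\begin{proof}
The claimed growth rate is $\Gamma x^{-\kappa}$, and the upper bound follows from Lemma~\ref{lem:code}. For the lower bound, fix $0<\delta<\frac14\min(\kappa,1-\kappa)$. By Theorem~\ref{thm:count} and Proposition~\ref{prop:typical}(i), there are integers $b$ and $k$ with
\[
\frac{b+1}{2^b}\leq\delta,\qquad\Bigl|\frac{k}{2^b}-\kappa\Bigr|\leq\delta^2,\qquad z_{b,k}\,x^k\geq\bigl(e^{-\delta}\,\Gamma\bigr)^{2^b}.
\]
Put $T\coloneqq2^{n-b}$ and $T'\coloneqq\lfloor(1-\delta)T\rfloor$. For large $n$, we have
\[
0\leq k_n-T'k\leq\delta(1-\delta)N\leq(T-T')(2^b-b-1).
\]
The cone $\SC[b]$ has faces of every codimension from $0$ to $2^b-b-1$. So $X^{k_n-T'k}$ has a positive coefficient in $Z_b^{T-T'}$, and the inequality $Z_n\succeq Z_b^T$ gives $z_{n,k_n}\geq z_{b,k}^{T'}$. Letting $n\to\infty$ and then $\delta\to0$ proves the formula.

Finally, by Theorem~\ref{thm:few}(i), the number of faces of codimension $k_n$ with at most $KN$ rays is at most $e^{-c'N}\Gamma^Nx^{-k_n}$ for some $c'>0$. For large $n$, this is at most $e^{-c'N/2}z_{n,k_n}$.
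\end{proof}

\end{document}
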